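# Sharp moment conditions for the uniform in number of neighbors consistency of kNN conditional U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kNN conditional U-statistic of order $m$ smooths each of its arguments over a separate nearest neighbor ball. We ask which moment of the U-kernel makes it consistent uniformly in the number $k$ of neighbors, without smoothness or small-ball assumptions. Consistency here means almost sure convergence in measure with respect to the evaluation point, uniformly over $a_n\le k\le b_n$, where $a_n\to\infty$ and $b_n/n\to0$. For independent data, a first moment suffices at every order and for every covariate law on a finite-dimensional normed space. It also suffices in complete separable spaces of $\sigma$-finite Nagata dimension when distances have no ties. When ties are allowed, an $L\log^{m-1}L$ moment suffices in all these spaces. If $m\ge2$ and $b_n/a_n\to\infty$, this moment cannot be weakened on any uncountable complete separable ultrametric space, nor on $[0,1]$ when each argument has its own $k$. For such ranges of $k$ and every $m$, we construct from Sidon sets a covariate law for which a first moment suffices at order $m$ but not at order $m+1$. The positive results extend to stationary absolutely regular data, with no mixing rate, under a tail condition on ordinary U-statistics. The main tool is a weak type $(1,1)$ inequality for products of balls of equal mass.

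**Keywords:** conditional U-statistics; nearest neighbors; universal consistency; absolute regularity; maximal inequalities; Nagata dimension; Sidon sets

**Mathematics Subject Classification:** 62G08, 62G20, 60F15, 42B25, 28A15

## 1. Introduction and motivations

Let $I(m,n)$ be the set of $m$-tuples of distinct integers in $\{1,\dots,n\}$. The U-statistics of Hoeffding [13],
$$U_n(\varphi)=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I(m,n)}\varphi(Y_{i_1},\dots,Y_{i_m}),$$
obey the strong law for independent data as soon as $\varphi$ is integrable, whatever the order $m$ [4]. Stute [21] localized them around given values of a covariate. In [22] he proved universal consistency in mean for window and nearest neighbor weights, with independent Euclidean data and a deterministic smoothing parameter. Dony and Mason [10] obtained uniformity in the bandwidth, under density assumptions and moments of order greater than two.

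For functional covariates, Bouzebda and Nezzal [5, 6] studied a version in which each argument is smoothed over its own $k$ nearest neighbors. They obtained rates that are uniform in the evaluation point and uniform in the number of neighbors (UINN). The hypotheses of [6] include a Hölder regression function, small-ball and entropy bounds, mixing rates, and conditional moments of order greater than two.

For $m=1$ there is also a distribution-free theory, which begins with Stone [20]. In Euclidean space, an integrable response suffices for convergence in probability at almost every point [8], and for strong $L^1$ consistency if $k_n/\log n\to\infty$ [9]. Among complete separable metric spaces, the kNN classifier is universally consistent exactly in those of $\sigma$-finite Nagata dimension [7, 17, 18]. Kumari and Pestov [15] proved strong consistency there in the absence of ties. Györfi, Pestov, Walk and Weiss [12] showed that mean squared consistency can fail in such spaces for unbounded responses. All these results concern independent data and a prescribed sequence $k_n$.

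We ask what UINN consistency of the estimator of [5, 6] costs in moments when the regularity assumptions are removed. The estimator averages over a product of $m$ balls whose radii are unrelated and change from point to point. Taking a maximum over $k$ therefore produces a maximal function over rectangles of uncontrolled shape. For general rectangles, the classical threshold is $L\log^{m-1}L$ [14, 19]. But the $m$ balls share one value of $k$, so they have comparable *mass*. Is this enough to remove the logarithms?

### 1.1. Paper contribution

The answer is yes in finite-dimensional normed spaces, and in spaces of $\sigma$-finite Nagata dimension without ties (Theorem 3.1). With ties, $L\log^{m-1}L$ suffices (Theorem 3.2) and is in general needed (Theorem 3.3). Moreover, the first moment can stop being sufficient at any prescribed order (Theorem 3.4). The negative results require $b_n/a_n\to\infty$.

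Our convergence is weaker in the evaluation point than that of [6], and it comes with no rate. In exchange, the regression function is arbitrary, the mixing coefficients may decay arbitrarily slowly, and the smallest $k$ may grow arbitrarily slowly.

The positive answer rests on a covering argument for products of balls of equal mass (Theorem 4.1), which we have not found in the literature. Several ingredients are borrowed.

- The bound on reverse neighborhoods is a form of Stone's lemma [20]; see also [15, Lemma 4.6].
- The failure of that lemma under ties was observed in [7].
- The iteration in Theorem 3.2 follows [11, 14], and the counterexamples adapt the hyperbolic crosses used in [19].
- Dependence is removed by Berbee's coupling [3]. Almost sure convergence comes from a blowing-up argument in the spirit of [16].

### 1.2. Paper organization

Section 2 gives the model and the conditions. Sections 3 and 4 state the results, and Sections 5 and 6 give applications. Section 7 lists what remains open. The proofs are in Section 8, except for three lemmas proved in Appendix A. Appendix B states the external results that we use.

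## 2. The functional framework

### 2.1. Generality on the model

Let $(\mathcal X,d)$ be a complete separable metric space and $\mathcal Y$ a Polish space. Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary. Write $P$, $\mu$ and $Q$ for the laws of $Z_0$, $X_0$ and $Y_0$, and $P_x$ for the conditional law of $Y_0$ given $X_0=x$. The empirical counterparts of $P$ and $\mu$ are $P_n$ and $\mu_n$. For $\varphi\in L^1(Q^m)$ and $\mathbf t\in\mathcal X^m$, the target is the regression function for $m$ independent copies,
$$r^{(m)}(\varphi,\mathbf t)=\int\varphi\,d(P_{t_1}\otimes\cdots\otimes P_{t_m}).$$

Closed and open balls are denoted by $B(x,h)$ and $B^\circ(x,h)$. Put
$$H_{n,k}(x)=\min\{h\ge0:\mu_n(B(x,h))\ge k/n\}.$$
Thus all observations tied with the $k$th neighbor are kept. For $\mathbf k=(k_1,\dots,k_m)$, define
$$\widehat r_{n,\mathbf k}(\varphi,\mathbf t)=\frac{\sum_{\mathbf i\in I(m,n)}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_jK\big(d(t_j,X_{i_j})/H_{n,k_j}(t_j)\big)}{\sum_{\mathbf i\in I(m,n)}\prod_jK\big(d(t_j,X_{i_j})/H_{n,k_j}(t_j)\big)},$$
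with $0/0=0$. The estimator of [6] is the case $k_1=\dots=k_m=k$, which we write $\widehat r_{n,k}$. Its maximal error, and the maximal error with separate numbers of neighbors, are
$$\mathcal E_n(\mathbf t)=\max_{a_n\le k\le b_n}|\widehat r_{n,k}-r^{(m)}|(\varphi,\mathbf t),\qquad \mathcal E_n^{\rm sep}(\mathbf t)=\max_{\mathbf k\in[a_n,b_n]^m}|\widehat r_{n,\mathbf k}-r^{(m)}|(\varphi,\mathbf t).$$
We say that **UINN consistency** holds if, almost surely,
$$\mu^m\{\mathbf t:\mathcal E_n(\mathbf t)>\varepsilon\}\longrightarrow0\quad\text{for every }\varepsilon>0.\tag{2.1}$$

### 2.2. Conditions and comments

**(C.1)** The sequence $(Z_i)$ is absolutely regular: its coefficients satisfy $\beta(q)\to0$.

**(C.2)** $K$ is nonincreasing and $\kappa_1\mathbb 1_{[0,1]}\le K\le\kappa_2\mathbb 1_{[0,1]}$, with $\kappa_1>0$. We put $\kappa=\kappa_2/\kappa_1$.

**(C.3)** The integers $a_n\le b_n$ satisfy $a_n\to\infty$ and $b_n/n\to0$.

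**(C.4)** $\mathcal X$ is the union of an increasing sequence of closed sets $S$, each admitting $\gamma\in\mathbb N$ and $s\in(0,\infty)$ with the following property. If $\gamma+1$ closed balls with centers in $S$ and radii at most $s$ have a common point, then one of them contains the center of another.

For $j\ge1$, let $\Phi_j(v)=v(1+\log^+v)^{j-1}$.

**(M.$j$)** The function $\varphi$ is $Q^m$-integrable and
$$\lim_{L\to\infty}\limsup_{n\to\infty}U_n\big(\Phi_j(|\varphi|)\mathbb 1_{\{|\varphi|>L\}}\big)=0\quad\text{a.s.}$$

**Comments.** Condition (C.4) says that $\mathcal X$ has $\sigma$-finite Nagata dimension [17, Section 3]. It holds in finite-dimensional normed spaces. It therefore covers curves under a projection semi-metric, once curves at distance zero are identified. It holds in ultrametric spaces with $\gamma=1$. It fails in infinite-dimensional Hilbert space, where the kNN rule is not universally consistent even for $m=1$.

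For independent data, (M.$j$) is equivalent to $\int\Phi_j(|\varphi|)\,dQ^m<\infty$, by Lemma B.1. In particular, (M.1) is then just integrability. For dependent data, (M.$j$) holds whenever $|\varphi(\mathbf y)|\le\prod_iF(y_i)$ with $\mathbb E\Phi_j(F(Y_0))<\infty$. This follows from the submultiplicativity of $\Phi_j$ and the ergodic theorem. Bounded kernels satisfy every (M.$j$).

## 3. Uniform consistency in the number of neighbors

### 3.1. Sufficient conditions

**Theorem 3.1.** *Assume (C.1)–(C.3) and one of the following:*

*(a) $\mathcal X$ is a finite-dimensional normed space, and $\mu$ is arbitrary;*

*(b) (C.4) holds, and $\mu\{x':d(x,x')=h\}=0$ for all $x\in\mathcal X$ and $h\ge0$.*

*Then, for every $m\ge1$, condition (M.1) implies UINN consistency.*

**Theorem 3.2.** *Assume (C.1)–(C.4). Then condition (M.$m$) implies UINN consistency, and (2.1) even holds with $\mathcal E_n^{\rm sep}$ in place of $\mathcal E_n$.*

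### 3.2. Sharpness

In the counterexamples the data are independent and $Y_i=X_i$. The failure takes the following strong form:
$$\mathcal E_{n_l}\longrightarrow\infty\quad\text{in }\mathbb P\otimes\mu^m\text{-probability, along some sequence }n_l\to\infty.\tag{3.1}$$

**Theorem 3.3.** *Assume (C.2), (C.3), $b_n/a_n\to\infty$ and $m\ge2$. Let $\Phi\ge0$ be nondecreasing, with $\Phi(v)=o(v\log^{m-1}v)$ as $v\to\infty$.*

*(a) On every uncountable complete separable ultrametric space, there are a law $\mu$ and a symmetric integrable $\varphi\ge0$ such that $\int\Phi(\varphi)\,d\mu^m<\infty$ and (3.1) holds.*

*(b) For the uniform law on $[0,1]$, there is such a $\varphi$ for which (3.1) holds with $\mathcal E_n^{\rm sep}$ in place of $\mathcal E_n$.*

Part (b) shows that the common $k$ is essential in Theorem 3.1. The next theorem shows that success at one order does not imply success at the next.

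**Theorem 3.4.** *Assume (C.2), (C.3) and $b_n/a_n\to\infty$, and let $m\ge1$. There is a law $\mu$ on a compact ultrametric space with these two properties.*

*(i) At each order up to $m$, (M.1) implies UINN consistency for every sequence that satisfies (C.1) and has covariate law $\mu$.*

*(ii) At order $m+1$, (3.1) holds for some symmetric integrable $\varphi\ge0$.*

**Remark 3.5.** Separable ultrametric spaces embed isometrically in Hilbert space [24]. The covariates in Theorems 3.3(a) and 3.4 may thus be taken to be random curves with the $L^2$ distance. The divergence in these two results persists if ties are broken uniformly at random (Remark 8.6).

## 4. A maximal inequality for products of balls of equal mass

Fix $S,\gamma,s$ as in (C.4). In case (a) of Theorem 3.1, we take $S=\mathcal X$, $s=1$ and $\gamma=3^{\dim\mathcal X}+1$. A *level* is a number $p\in\{2^{-4},2^{-5},\dots\}$. A rectangle $R=\prod_jB(t_j,h_j)$ is *admissible at $\mathbf t$ with level $p$* if
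$$h_j\le s,\qquad \mu(B(t_j,h_j))\ge p,\qquad \mu(B^\circ(t_j,h_j))\le8p\qquad(1\le j\le m).$$
For a finite Borel measure $\nu$ on $\mathcal X^m$, let $M\nu(\mathbf t)$ be the supremum of $\nu(R)/\mu^m(R)$ over all rectangles admissible at $\mathbf t$. Its level sets are measured by outer measure.

**Theorem 4.1.** *In cases (a) and (b) of Theorem 3.1, there is a constant $C$, depending only on $m$ and $\gamma$, such that for all $\nu$ and $\lambda>0$,*
$$\mu^m\{\mathbf t\in S^m:M\nu(\mathbf t)>\lambda\}\le\frac C\lambda\,\nu(\mathcal X^m).\tag{4.1}$$

No doubling property of $\mu$ is assumed, and the ratios $h_j/h_{j'}$ are unrestricted.

**Corollary 4.2.** *In the same two cases, let $R_p(\mathbf t)$ be the product of the smallest closed balls of mass at least $p$ centered at $t_1,\dots,t_m$. For every $f\in L^1(\mu^m)$, the mean of $f$ over $R_p(\mathbf t)$ tends to $f(\mathbf t)$ as $p\downarrow0$, for $\mu^m$-almost every $\mathbf t$.*

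## 5. Some potential applications

### 5.1. Discrimination problems

Let $\varphi$ take finitely many values. We wish to predict $\varphi(Y'_1,\dots,Y'_m)$ from $(X'_1,\dots,X'_m)$, where the test pairs are independent with law $P$ and independent of the sample. Predict a value $c$ that maximizes $\widehat r_{n,\mathbf k}(\mathbb 1_{\{\varphi=c\}},\mathbf t)$.

The conditional excess risk is at most twice the sum over $c$ of the integrals $\int\mathcal E_n^{\rm sep}d\mu^m$ for these indicator kernels. Under (C.1)–(C.4), it tends to zero almost surely by Theorem 3.2. For $m=1$, this gives an analogue of the strong consistency theorem of [15] for the rule that keeps all tied neighbors, with dependent data and with ties allowed.

### 5.2. Singular kernels

Take $\mathcal Y$ Euclidean and $\varphi(y_1,y_2)=\|y_1-y_2\|^{-\alpha}$, which gives the mutual Riesz energy of two conditional laws. For independent data in cases (a) and (b), Theorem 3.1 requires only that $Q$ have finite $\alpha$-energy.

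## 6. The bandwidth selection criterion

Let $\widehat k_n(\mathbf t)\in[a_n,b_n]$ be any measurable choice, which may depend on the data and on $\mathbf t$. The error of the resulting estimator is at most $\mathcal E_n(\mathbf t)$. Under the assumptions of Theorem 3.1 or 3.2, it therefore tends to zero in $\mu^m$-measure almost surely. This covers the cross-validation rule of [6, Section 6] and its local versions.

Theorem 3.3(b) shows that no such guarantee under a first moment covers all rules that tune the $m$ arguments separately.

## 7. Concluding remarks

We have not characterized the covariate laws for which a first moment suffices at a given order. The proof of Theorem 3.4 suggests that any criterion must reflect the additive structure of the logarithms of the masses of balls. We have also not treated almost sure convergence of the estimator at a fixed point, or sequences that are merely ergodic.

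## 8. Mathematical developments

### 8.1. Preliminaries

Fix $S,\gamma,s$, and replace $S$ by its intersection with the support of $\mu$. Let $\mathcal B_x$ be the family of open and closed balls centered at $x$ with radius less than $s$. For a finite measure $\nu$ on $\mathcal X$ and a measurable $g:\mathcal X\times\mathcal Y\to[-1,1]$, put
$$M_1\nu(x)=\sup_{B\in\mathcal B_x,\ \mu(B)>0}\frac{\nu(B)}{\mu(B)},\qquad \Delta_n(g,x)=\sup_{B\in\mathcal B_x}\frac{|(P_n-P)(g\mathbb 1_B)|}{\mu(B)\vee(a_n/n)}.$$
By monotone limits, both suprema may be restricted to closed balls of positive rational radius. They are therefore measurable.

**Lemma 8.1.** *We have $\mu\{x\in S:M_1\nu(x)>\lambda\}\le\gamma\,\nu(\mathcal X)/\lambda$.*

**Lemma 8.2.** *Under (C.1) and (C.3), $\int_S1\wedge\Delta_n(g,x)\,\mu(dx)\to0$ almost surely.*

### 8.2. Proofs of Theorem 4.1 and Corollary 4.2

*Step 1: a geometric property.* Let
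$$\varrho_p(x)=\sup\{h\in[0,s]:\mu(B^\circ(x,h))\le8p\}.$$
This function is $1$-Lipschitz in $x$ and nondecreasing in $p$. Put $V_p(x)=B^\circ(x,\varrho_p(x))$ in case (a), and $V_p(x)=B(x,\varrho_p(x))$ in case (b). In both cases $\mu(V_p(x))\le8p$. We claim:

**(P)** If $x_0,\dots,x_\gamma\in S$ are distinct and the balls $B(x_i,\varrho_{p_i}(x_i))$ have a common point, then $x_{i'}\in V_{p_i}(x_i)$ for some $i\ne i'$.

In case (b), this is (C.4). In case (a), translate the common point to $0$. At least $3^{\dim\mathcal X}+1$ centers are nonzero. By comparison of volumes, two of them, say $x$ and $x'$ with $\|x\|\ge\|x'\|$, satisfy $\big\|x/\|x\|-x'/\|x'\|\big\|<1$. Then
$$\|x-x'\|<(\|x\|-\|x'\|)+\|x'\|=\|x\|,$$
which proves (P). The same computation verifies (C.4) in case (a).

*Step 2: reverse neighborhoods.* Let $V_p^*(x)=\{x'\in S:x\in V_p(x')\}$, a Borel set. If it has positive mass, draw $x_0,\dots,x_\gamma$ independently from $\mu$ conditioned on it. Each $V_p(x_i)$ contains $x$, so it is nonempty and contains its center. Hence $x_{i'}\in V_p(x_i)$ for some $i\ne i'$, either because two points coincide or by (P). A union bound gives
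$$1\le\gamma(\gamma+1)\,8p/\mu(V_p^*(x)).$$

Set $W_p(x)=\{x\}\cup V_p(x)\cup V_p^*(x)$. The relation $x'\in W_p(x)$ is symmetric on $S$. For every closed ball $B$ centered at $x$ with $\mu(B)\ge p$, we have shown that
$$\mu(W_p(x))\le C_\gamma\,\mu(B),\qquad C_\gamma=9+8\gamma(\gamma+1).\tag{8.1}$$

*Step 3: selection.* Let $E$ be the set in (4.1). For each $\mathbf t\in E$, choose an admissible rectangle $R(\mathbf t)$, of level $p(\mathbf t)$, with $\nu(R(\mathbf t))>\lambda\mu^m(R(\mathbf t))$. Call two distinct points $\mathbf t,\mathbf t'\in E$ *linked* if
$$t'_j\in W_{p(\mathbf t)\vee p(\mathbf t')}(t_j)\quad\text{for every }j.$$
Go through the levels in decreasing order. At each level, select a maximal set of points of that level such that no two points selected so far are linked. Let $\mathcal T$ be the set of all selected points.

Each point of $E\setminus\mathcal T$ is linked to a selected point whose level is at least as large. Therefore
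$$E\subset\bigcup_{\mathbf t\in\mathcal T}\prod_jW_{p(\mathbf t)}(t_j).\tag{8.2}$$

*Step 4: bounded overlap.* Suppose that several rectangles $R(\mathbf t)$, $\mathbf t\in\mathcal T$, have a common point. Color each pair of them by a coordinate $j$ in which the linking relation fails. The radii of an admissible rectangle satisfy $h_j\le\varrho_{p(\mathbf t)}(t_j)$. So a monochromatic clique of size $\gamma+1$ would contradict (P).

By Ramsey's theorem, the overlap is bounded by a number $\mathfrak r=\mathfrak r(m,\gamma)$. Consequently $\sum_{\mathcal T}\nu(R(\mathbf t))\le\mathfrak r\,\nu(\mathcal X^m)$. All terms are positive, so $\mathcal T$ is countable. By (8.1) and (8.2),
$$\mu^m(E)\le C_\gamma^m\sum_{\mathbf t\in\mathcal T}\mu^m(R(\mathbf t))\le C_\gamma^m\,\mathfrak r\,\nu(\mathcal X^m)/\lambda.$$
This proves Theorem 4.1.

For the corollary, let $\mathbf t\in S^m$. As $p\downarrow0$, the rectangle $R_p(\mathbf t)$ shrinks to $\mathbf t$ and is eventually admissible. For any bounded continuous $\chi$, the upper limit of the error is thus at most $M(|f-\chi|\mu^m)(\mathbf t)+|f-\chi|(\mathbf t)$. Let $\chi\to f$ in $L^1$, use (4.1), and let $S$ increase. ∎

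### 8.3. Proofs of Theorems 3.1 and 3.2

Both theorems follow from Theorem 4.1 and the next proposition.

**Proposition 8.3.** *Assume (C.1)–(C.4).*

*(i) If (4.1) holds for every $S$, with some finite constant, then (M.1) implies (2.1).*

*(ii) Condition (M.$m$) implies (2.1) for $\mathcal E_n^{\rm sep}$.*

*Proof. Step 1: the neighbor balls.* Apply the ergodic theorem to a countable base of open sets. It shows that, almost surely, $H_{n,b_n}(x)\to0$ for all $x\in S$. Let
$$G_n=\{x\in S:\Delta_n(1,x)\le1/2,\ H_{n,b_n}(x)<s\}.$$
By Lemma 8.2, $\mu(S\setminus G_n)\to0$ almost surely.

Let $x\in G_n$ and $a_n\le k\le b_n$. Write $\widehat B$ and $\widehat B^\circ$ for the closed and open balls of radius $H_{n,k}(x)$ centered at $x$. From $\mu_n(\widehat B^\circ)<k/n\le\mu_n(\widehat B)$ and $\Delta_n(1,x)\le1/2$ we get
$$\mu(\widehat B)\ge\frac k{2n},\qquad\mu(\widehat B^\circ)\le\frac{2k}n,\qquad\mu(\widehat B)\vee\frac{a_n}n\le2\mu_n(\widehat B).\tag{8.3}$$

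Let $w_i(x,k)$ be the weights $K(d(x,X_i)/H_{n,k}(x))$, normalized to have sum one. They satisfy
$$w_i(x,k)\le\frac{\kappa\,\mathbb 1_{\widehat B}(X_i)}{n\mu_n(\widehat B)}\le\frac\kappa{a_n}.\tag{8.4}$$
Hence the tuples with a repeated index have total product weight at most $\binom m2\kappa/a_n$. From now on $n$ is so large that this is at most $1/2$ and $b_n/n\le1/8$.

*Step 2: maximal inequalities for the estimator.* For $f\ge0$ on $\mathcal Y^m$, let
$$\nu_{n,f}=n^{-m}\sum_{\mathbf i\in I(m,n)}f(Y_{i_1},\dots,Y_{i_m})\,\delta_{(X_{i_1},\dots,X_{i_m})}.$$
Its total mass is at most $U_n(f)$. Let $\mathbf t\in G_n^m$, and let $\widehat R$ be the product of the $m$ neighbor balls. By (8.3) and (8.4),
$$\widehat r_{n,\mathbf k}(f,\mathbf t)\le2\kappa^m\frac{\nu_{n,f}(\widehat R)}{\mu_n^m(\widehat R)}\le2(2\kappa)^m\frac{\nu_{n,f}(\widehat R)}{\mu^m(\widehat R)}.\tag{8.5}$$
We claim that
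$$\mu^m\{\mathbf t\in G_n^m:\max\widehat r(f,\mathbf t)>\lambda\}\le C_\lambda\,U_n(\Phi_j(f)),\tag{8.6}$$
with $C_\lambda$ independent of $f$, $n$ and the sample. In case (i), $j=1$ and the maximum is over a common $k$. In case (ii), $j=m$ and the maximum is over $\mathbf k$.

In case (i), (8.3) shows that $\widehat R$ is admissible with the level $p\in(k/4n,k/2n]$. So (8.6) follows from (8.5) and (4.1).

In case (ii), take $\zeta:\{1,\dots,n\}\to[0,\infty)$. Let $A\zeta(x)$ be the maximum, over $k\in[a_n,b_n]$, of the mean of $\zeta$ over the indices with $X_i\in\widehat B$. Split $\zeta$ at height $\lambda/2$, and use (8.3) and Lemma 8.1. This gives
$$\mu\{x\in G_n:A\zeta(x)>\lambda\}\le\frac{4\gamma}{\lambda n}\sum_i\zeta(i)\mathbb 1_{\{2\zeta(i)>\lambda\}}.$$
Put $\Psi_0=\mathbb 1_{(1,\infty)}$ and $\Psi_l=\Phi_l\mathbb 1_{(1,\infty)}$ for $l\ge1$. For $l\ge1$, the function $\Psi_l$ jumps by $1$ at $1$, and $\Psi_l'(\lambda)\le l(1+\log\lambda)^{l-1}$ for $\lambda>1$. Integrating the last display against $d\Psi_l(\lambda)$ yields, for every $l\ge0$,
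$$\int_{G_n}\Psi_l(A\zeta)\,d\mu\le\frac{2\gamma}n\sum_i\Psi_{l+1}(2\zeta(i)).$$

Now let $\zeta(\mathbf i)=f(Y_{i_1},\dots,Y_{i_m})\mathbb 1_{I(m,n)}(\mathbf i)$. The ratio $\nu_{n,f}(\widehat R)/\mu_n^m(\widehat R)$ is at most $A_1\cdots A_m\zeta(\mathbf t)$, where $A_l$ acts on the $l$th index. Apply the last inequality $m$ times. The left side of (8.6) is then at most
$$(2\gamma)^m\,U_n\big(\Phi_m(2^{m+1}\kappa^mf/\lambda)\big).$$
Since $\Phi_m$ is submultiplicative, (8.6) follows.

*Step 3: product kernels.* Let $g:\mathcal Y\to[-1/2,1/2]$ be measurable. Put $\bar g(x)=\int g\,dP_x$ and $g_0(x,y)=g(y)-\bar g(x)$, so that $P(g_0\mathbb 1_B)=0$ for every ball $B$.

Since $K$ is nonincreasing, the superlevel sets of $K(d(x,\cdot)/H_{n,k}(x))$ are balls centered at $x$ and contained in $\widehat B$. Integrating over these sets and using (8.3), we obtain
$$\Big|\sum_iw_i(x,k)g_0(Z_i)\Big|\le2\kappa\,\Delta_n(g_0,x),\qquad x\in G_n.$$
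For a bounded continuous $\chi$, we also have
$$\Big|\sum_iw_i(x,k)\bar g(X_i)-\bar g(x)\Big|\le2\kappa M_1(|\bar g-\chi|\mu_n)(x)+\sup_{B(x,H_{n,b_n}(x))}|\chi-\chi(x)|+|\chi-\bar g|(x).$$
The middle term tends to zero. The mass of $|\bar g-\chi|\mu_n$ tends to $\int|\bar g-\chi|\,d\mu$, which can be made arbitrarily small. Lemmas 8.1 and 8.2 now show that, almost surely,
$$\max_{a_n\le k\le b_n}\Big|\sum_iw_i(x,k)g(Y_i)-\bar g(x)\Big|\longrightarrow0\quad\text{in }\mu\text{-measure on }S.$$

Let $\psi(\mathbf y)=\prod_lg_l(y_l)$ with bounded factors. By Step 1,
$$\widehat r_{n,\mathbf k}(\psi,\mathbf t)=\prod_l\sum_iw_i(t_l,k_l)g_l(Y_i)+O(1/a_n),$$
uniformly in $\mathbf k$ and $\mathbf t$. So, almost surely, $\mathcal E_n^{\rm sep}\to0$ in measure on $S^m$ for every finite linear combination of such products.

*Step 4: general kernels.* Put $\varphi_L=\varphi\mathbb 1_{\{|\varphi|\le L\}}$. Choose a linear combination $\psi$ of indicators of measurable rectangles, with $|\psi|\le L$ and $\int|\varphi_L-\psi|\,dQ^m<\eta$. Then
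$$|\widehat r(\varphi)-r^{(m)}(\varphi)|\le|\widehat r(\psi)-r^{(m)}(\psi)|+\widehat r(|\varphi-\varphi_L|)+\widehat r(|\varphi_L-\psi|)+r^{(m)}(|\varphi-\psi|).$$
We bound the four terms in turn.

- The first is handled by Step 3.
- The second is handled by (8.6) and (M.$j$), as $L\to\infty$.
- The third is handled by (8.6) and Lemma B.2, which gives $\lim_nU_n(\Phi_j(|\varphi_L-\psi|))\le(1+\log^+2L)^{j-1}\eta$.
- The fourth has $\mu^m$-integral at most $\eta+\int|\varphi-\varphi_L|\,dQ^m$.

Let $n\to\infty$, then $\eta\to0$, then $L\to\infty$, and finally let $S$ increase. Taking the last three limits along sequences involves only countably many null sets. ∎

### 8.4. A family of ultrametric laws

Let $\Lambda\subset\mathbb N$ be an infinite set containing $1$ and $2$. Put $\ell(\xi)=\min\{\tau\in\Lambda:\tau\ge\xi\}$ and
$$D_m(v)=\#\Big\{(\xi_1,\dots,\xi_m)\in\mathbb N^m:\prod_j\ell(\xi_j)\le v\Big\}.$$
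Note that $D_{m'}\le D_m$ for $m'\le m$.

A *space of type $\Lambda$* is a product $\Omega=\prod_{u\ge1}\{1,\dots,N_u\}$, with $N_u\in\Lambda\setminus\{1\}$, carrying the uniform product law $\mu$. If $x$ and $x'$ first differ in the $u$th digit, we set
$$d(x,x')=4^{-u}\Big(2-\frac1{\ell(x(u)\vee x'(u))}\Big).$$
This is an ultrametric for which $\Omega$ is compact. We take $S=\Omega$ and $\gamma=s=1$.

The *cell* $C_u(x)$ consists of the points that share the first $u$ digits of $x$. Its mass is $\pi_u=(N_1\cdots N_u)^{-1}$. The closed balls centered at $x$ that lie in $C_{u-1}(x)$ but not in $C_u(x)$ are the *segments*
$$\{x'\in C_{u-1}(x):x'(u)\le\tau\},\qquad\tau\in\Lambda,\quad 2\vee x(u)\le\tau\le N_u.$$
Such a segment has mass $\tau\pi_u$.

**Lemma 8.4.** *If $D_m(v)\le C_0v$ for all $v\ge1$, then (4.1) holds on every space of type $\Lambda$.*

*Proof.* Take an admissible rectangle of level $p$, and let $u$ satisfy $\pi_u\le8p<\pi_{u-1}$. Its $j$th ball lies in $C_{u-1}(t_j)$, since otherwise the corresponding open ball would contain that cell. If the ball lies in $C_u(t_j)$, enlarge it to $C_u(t_j)$. This multiplies its mass by at most $8$.

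It therefore suffices to fix $J\subset\{1,\dots,m\}$ and to consider rectangles of the following form, for varying $u$. The factors with $j\notin J$ are cells of depth $u$, and those with $j\in J$ are segments of depth $u$ with parameters $\tau_j$. Such a rectangle $R$ has mass $v\pi_u^m$, where $v=\prod_{j\in J}\tau_j$. Let $R^*$ be obtained from $R$ by replacing the conditions $x_j(u)\le\tau_j$, $j\in J$, by
$$\prod_{j\in J}\ell(x_j(u))\le v.$$
Then $R\subset R^*$ and $\mu^m(R^*)\le D_m(v)\pi_u^m\le C_0\mu^m(R)$.

Suppose that another such rectangle $R'$, of depth $u'$, meets $R$ and has no larger mass. If $u'>u$, then $R'\subset R$. If $u'<u$, then $R\subset R'$, and hence $R=R'$. If $u'=u$, then $\prod_J\tau'_j\le v$, and hence $R'\subset R^*$. In every case $R'\subset R^*$.

Only finitely many rectangles have mass above a given positive number. Among those with $\nu(R)>8^{-m}\lambda\mu^m(R)$, select a disjoint family greedily, in order of decreasing mass. The sets $R^*$ of the selected rectangles cover all the others. Summing over $J$ gives (4.1) with $C=16^mC_0$. ∎

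**Lemma 8.5.** *Assume (C.2), (C.3) and $b_n/a_n\to\infty$. Let $\Phi$ be nondecreasing, with $\Phi(0)=0$ and $\Phi(v)\ge v$. Suppose that, as $v\to\infty$ through the integers,*
$$\liminf\Phi(lv)/D_m(v)=0\quad\text{for every }l\in\mathbb N.$$
*Then, on some space of type $\Lambda$, (3.1) holds for a symmetric $\varphi\ge0$ with $\int\Phi(\varphi)\,d\mu^m\le1$.*

*Proof.* We choose the alphabet sizes in stages $l=1,2,\dots$. At stage $l$, take an integer $v\ge2$ with $(l+1)\Phi(lv)/D_m(v)\le2^{-l}$. Put
$$N=\ell(v),\qquad\theta=D_m(v)/N^m\le1,\qquad T=\lceil l/\theta\rceil.$$
The stage consists of $w$ binary digits followed by $T$ *active* digits with alphabet size $N$. The number $w$ is chosen below. Define
$$\varphi_l(\mathbf x)=lv\,\mathbb 1\{x_1(u)=\dots=x_m(u)=1\text{ for some active }u\text{ of stage }l\}.$$
Then $\int\Phi(\varphi_l)\,d\mu^m\le TN^{-m}\Phi(lv)\le2^{-l}$. By Borel–Cantelli, almost every $\mathbf x$ has only finitely many nonzero $\varphi_l(\mathbf x)$. Put $\varphi=\sup_l\varphi_l$ at these points and $\varphi=0$ elsewhere. Then $\int\Phi(\varphi)\,d\mu^m\le1$.

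Let $\pi$ be the mass of a cell at the end of stage $l-1$. For large $n$, let $w$ be the largest integer with $n\pi2^{-w}N^{-T}\ge2a_n$. Then $w\to\infty$ as $n\to\infty$, and
$$2a_n\le n\pi_u\le4N^Ta_n\quad\text{for every active }u.\tag{8.7}$$
Draw $\mathbf t$ from $\mu^m$, independently of the sample, and consider three events.

1. Some active $u$ satisfies $\prod_j\ell(t_j(u))\le v$. This has probability $1-(1-\theta)^T\ge1-e^{-l}$.
2. The points $t_j$ lie in distinct cells at the end of the binary digits. This has probability at least $1-m^22^{-w}$.
3. For all $j$ and all active $u$, each cell of depth $u$ inside $C_{u-1}(t_j)$ contains between $0.9\,n\pi_u$ and $1.1\,n\pi_u$ observations. By Chebyshev's inequality, this has probability at least $1-50mTN/a_n$.

Choose $n=n_l>n_{l-1}$ so large that the last two events hold together with probability at least $1-1/l$. Require also that $a_n\ge2$ and $9N^Ta_n\le b_n$. This fixes $w$ and completes the stage.

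On the three events, take $u$ as in the first and put $k=\lceil\frac32n\pi_u\rceil\in[a_n,b_n]$. The cell $C_u(t_j)$ contains fewer than $k$ observations. The next larger ball is the segment with $\tau=2\vee\ell(t_j(u))$, and it contains at least $1.8\,n\pi_u\ge k$. So this segment is the neighbor ball of $t_j$.

The segment contains at most $2.2\,\ell(t_j(u))\,n\pi_u$ observations, of which at least $0.9\,n\pi_u$ have $u$th digit $1$. The latter therefore have total weight at least $1/(3\kappa\,\ell(t_j(u)))$. The $m$ balls are disjoint, so the restriction to distinct indices has no effect. Almost surely on these events,
$$\widehat r_{n,k}(\varphi,\mathbf t)\ge lv\prod_j\frac1{3\kappa\,\ell(t_j(u))}\ge\frac l{(3\kappa)^m}.\tag{8.8}$$
Since $r^{(m)}(\varphi,\mathbf t)=\varphi(\mathbf t)$ is finite, (3.1) follows. ∎

**Remark 8.6.** Suppose that exactly $k$ neighbors are kept, with ties broken uniformly at random. They consist of the observations in $C_u(t_j)$ and a simple random sample, of size at least $0.4\,n\pi_u$, from the rest of the segment. By Chebyshev's inequality, the digit $1$ has a share of at least $1/(6\ell(t_j(u)))$ among them, with probability tending to one as $n\to\infty$. So (8.8) holds with $6\kappa$ in place of $3\kappa$, after enlarging $n_l$ if necessary.

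### 8.5. Proof of Theorem 3.3

Take $\Lambda=\mathbb N$. Then $D_m$ is the summatory $m$-fold divisor function, so $D_m(v)\asymp v\log^{m-1}v$. Since $m\ge2$, we may replace $\Phi(v)$ by $\Phi(v)\vee v$ and reset $\Phi(0)=0$. Lemma 8.5 then applies.

*(a)* The proof of that lemma uses the metric only through its family of balls. It thus suffices to embed $\Omega$ in $\mathcal X$ so that this family is preserved.

Work in the perfect kernel of $\mathcal X$, which is nonempty. Inside a closed ball of positive radius, choose points $z_1,\dots,z_{N_u}$ with
$$0<d(z_1,z_2)<\dots<d(z_1,z_{N_u}).$$
The ultrametric inequality gives $d(z_\xi,z_{\xi'})=d(z_1,z_{\xi\vee\xi'})$ for $\xi\ne\xi'$. As cells of depth $u$, take closed balls about the $z_\xi$ with positive radius less than $2^{-u}\wedge d(z_1,z_2)$. Repeat the construction inside each of them. Completeness provides the embedding, and we extend $\varphi$ by zero.

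*(b)* Identify $\Omega$ with $[0,1]$, up to null sets, by the mixed radix expansion. Cells become intervals, the digit $1$ is the leftmost subinterval, and $\mu$ becomes Lebesgue measure.

In the proof of Lemma 8.5, put $\xi_j=t_j(u)$, and let $k_j$ be the number of observations in $B(t_j,\xi_j\pi_u)$. This ball contains the first $\xi_j$ subintervals of $C_{u-1}(t_j)$, and its length is at most $2\xi_j\pi_u$. Add to the third event the requirement, for all $j$ and all active $u$, that
$$0.9\,\xi_jn\pi_u\le k_j\le2.2\,\xi_jn\pi_u.$$
Replace the second event by $\min_{j\ne j'}|t_j-t_{j'}|>2^{1-w}$. Both events still have probability tending to one as $n\to\infty$.

By (8.7), $k_j\in[a_n,b_n]$. The $m$ neighbor balls are disjoint, and the weight bounds are unchanged. Hence (8.8) holds for $\widehat r_{n,\mathbf k}$. ∎

### 8.6. Proof of Theorem 3.4

For a set $\Sigma$ of nonnegative integers, let $\rho_m(\sigma)$ be the number of ordered representations of $\sigma$ as a sum of $m$ elements of $\Sigma$.

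**Lemma 8.7.** *For every $m\ge1$, there is an infinite set $\Sigma\supset\{0,1\}$ for which $\rho_m\le m!$ and $\rho_{m+1}$ is unbounded.*

Take $\Lambda=\{2^\alpha:\alpha\in\Sigma\}$. For $\tau\in\Lambda$, the number of $\xi$ with $\ell(\xi)=\tau$ lies between $\tau/2$ and $\tau$. Therefore
$$D_m(v)\le\sum_{2^\sigma\le v}2^\sigma\rho_m(\sigma)\le2\,m!\,v,\qquad D_{m+1}(2^\sigma)\ge2^{-m-1}\,2^\sigma\rho_{m+1}(\sigma).$$
By the second bound, Lemma 8.5 applies at order $m+1$ with $\Phi(v)=v$. It gives a space of type $\Lambda$ on which (ii) holds. By the first bound and Lemma 8.4, inequality (4.1) holds on that space at all orders up to $m$. Proposition 8.3(i) gives (i). ∎

## A. Proofs of lemmas

**Proof of Lemma 8.1.** This is the classical Besicovitch argument; see [2]. By monotone convergence, it suffices to treat the supremum over closed balls with radii in a finite set.

Assign to each point of the level set a ball $B$ centered at it with $\nu(B)>\lambda\mu(B)$. Go through the radii in decreasing order. At each radius, select a maximal family such that no ball selected so far contains the center of another. The selected balls cover the level set, and by (C.4) their overlap is at most $\gamma$. Summing $\mu(B)<\nu(B)/\lambda$ over them proves the lemma. ∎

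**Proof of Lemma 8.2.** Write $\Gamma_n(\mathbf z)=\int_S1\wedge\Delta_n(g,x)\,\mu(dx)$ as a function of the sample $\mathbf z$.

*Stability.* Suppose that $\mathbf z$ and $\mathbf z'$ differ in at most $\delta n$ places. The two values of $\Delta_n(g,x)$ then differ by at most $M_1\nu(x)$, where $\nu$ puts mass $1/n$ at each old and each new covariate. Since $\nu(\mathcal X)\le2\delta$, Lemma 8.1 gives
$$|\Gamma_n(\mathbf z)-\Gamma_n(\mathbf z')|\le\inf_{\varepsilon>0}(\varepsilon+2\gamma\delta/\varepsilon)=\sqrt{8\gamma\delta}.\tag{A.1}$$

*Independent data.* The balls of $\mathcal B_x$ with mass at most $y$ are nested, and their union has mass at most $y$. Symmetrize, order the observations by their distance to $x$, and apply Doob's inequality. This gives
$$\mathbb E\sup_{B\in\mathcal B_x,\ \mu(B)\le y}|(P_n-P)(g\mathbb 1_B)|\le4\sqrt{y/n}.$$
Summing over $y=2^ia_n/n$, $i\ge0$, we get
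$$\mathbb E\Delta_n(g,x)\le8a_n^{-1/2}\sum_{i\ge0}2^{-i/2}\le28a_n^{-1/2}.$$
So the set $\{\Gamma_n\le56a_n^{-1/2}\}$ has probability at least $1/2$. It contains a compact set of probability at least $1/3$. By (A.1) and Lemma B.3,
$$\mathbb P\big(\Gamma_n>56a_n^{-1/2}+\sqrt{8\gamma\delta}\big)\le3e^{-\delta^2n}.\tag{A.2}$$
This bound holds for any positive value of $a_n$.

*Absolutely regular data.* Fix $q\ge1$. Let $\mathcal L_i$ be the conditional law of $Z_i$ given $(Z_j)_{j\le i-q}$, so that $\mathbb E\|\mathcal L_i-P\|_{\rm TV}\le\beta(q)$. Let $(\vartheta_i)$ be independent uniform variables, independent of the data. Maximal coupling of $\mathcal L_i$ and $P$, as in [3], gives a variable $Z_i^*$ with the following properties:

- it is a fixed measurable function of $(\mathcal L_i,Z_i,\vartheta_i)$;
- it has law $P$ and is independent of $(Z_j,\vartheta_j)_{j\le i-q}$;
- $\mathbb P(Z_i^*\ne Z_i)\le\beta(q)$.

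The sequence $(Z_i,\vartheta_i)$ is ergodic. Hence the proportion of indices $i\le n$ with $Z_i^*\ne Z_i$ almost surely has a limit, which is at most $\beta(q)$.

Along each residue class modulo $q$, the $Z_i^*$ are independent. Let $n_c\sim n/q$ be the size of a class in $\{1,\dots,n\}$. Apply (A.2) to it with $n_c$ in place of $n$ and $a_nn_c/n$ in place of $a_n$. This leaves the denominator in $\Delta_n$ unchanged. By Borel–Cantelli and the triangle inequality, $\Gamma_n(Z_1^*,\dots,Z_n^*)\to0$ almost surely.

Now (A.1) gives $\limsup_n\Gamma_n(Z_1,\dots,Z_n)\le\sqrt{8\gamma\beta(q)}$ almost surely. Let $q\to\infty$. ∎

**Proof of Lemma 8.7.** We keep the Sidon property that distinct multisets of $m$ elements have distinct sums. The set $\{0,1\}$ has this property.

At step $i$, adjoin numbers $\alpha_{c,e}$, for $1\le c\le i$ and $1\le e\le m+1$, such that $\sum_e\alpha_{c,e}=\sigma$ for every $c$. The free parameters are $\sigma$ and the $\alpha_{c,e}$ with $e\le m$.

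A new coincidence between two sums of $m$ terms has the form
$$\sum_{c,e}n_{c,e}\,\alpha_{c,e}=\text{constant}.$$
Here the integers $n_{c,e}$ are not all zero, and at most $m$ of them have any given sign. The left side vanishes identically in the parameters only if $n_{c,e}$ does not depend on $e$, for each $c$. That would force $m+1$ nonzero coefficients of the same sign, which is impossible.

So the coincidences are confined to finitely many proper affine hyperplanes. Choose integer parameters outside these hyperplanes, in the open cone where all $\alpha_{c,e}$ are positive. The new numbers are then distinct from each other and from the old ones, the Sidon property persists, and $\rho_{m+1}(\sigma)\ge i$. The union over all steps is the required set. ∎

## B. Auxiliary results

**Lemma B.1** ([4]). *If the $Y_i$ are independent with law $Q$ and $f\in L^1(Q^m)$, then $U_n(f)\to\int f\,dQ^m$ almost surely. By truncation, the same holds for every measurable $f\ge0$.*

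**Lemma B.2** ([1, Theorem U]). *If $(Y_i)$ is stationary and absolutely regular with marginal law $Q$, and $f$ is bounded and measurable, then $U_n(f)\to\int f\,dQ^m$ almost surely.*

The statement in [1] is for real variables. It transfers to Polish spaces by a Borel isomorphism.

**Lemma B.3** ([23, Proposition 2.1.1]). *Let $d_H$ be the Hamming distance on the $n$-fold product of a Polish probability space $(\mathcal Z,P)$. For every compact $\mathcal A\subset\mathcal Z^n$ and every $t>0$,*
$$P^n(\mathcal A)\,P^n\{d_H(\cdot,\mathcal A)\ge t\}\le e^{-t^2/n}.$$
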